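# Typical Interpolating Networks Learn Narrow Teachers from Fewer Samples than Their Width

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** Draw a quantized neural network uniformly among those that fit a training set. Buzaglo et al. (2024) proved that this student generalizes when a narrow teacher network produces the labels. Their sample complexity is linear in the student's width $d$.

**Contributions.** For the same prior and learning rule, we replace $d$ by $d^{1-1/(2L-2)}$ at every fixed depth $L$. The remaining factor is polynomial in the teacher's size, the input dimension, the inverse margin and $\log d$. The result covers zero-mean quantization levels and standard activations, including ReLU, GELU and tanh. For integer ReLU networks on integer inputs, the margin is automatic. The exponent in our bound on the teacher's prior mass is optimal at depth two ($1/2$) and depth three ($3/4$). At depth two it is also optimal for the number of samples. Without a margin, the prior-mass exponent cannot go below one.

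## 1 Introduction

Guess and Check (G&C) draws network parameters at random until they classify the training set correctly. In small experiments it generalizes about as well as gradient descent (Chiang et al., 2023).

Buzaglo et al. (2024) explained this through the probability $\tilde p$ that a random student agrees with the teacher almost everywhere. They call $\tilde C=-\log\tilde p$ the *effective sample complexity*, since about $\tilde C/\varepsilon$ samples give error $\varepsilon$. For $Q$ quantization levels, student widths $d_l$ and teacher widths $d_l^\star$, their main result (Theorem 4.3) is

$$
\tilde C\le\sum_{l=1}^L d_l^\star(d_{l-1}+1)\log Q
\qquad\text{and}\qquad
\tilde C\le\sum_{l=1}^L(d_l^\star d_{l-1}^\star+2d_l)\log Q, \tag{1}
$$

for vanilla and scaled-neuron networks respectively. The proof copies the teacher and disconnects all other neurons, so it pays for every neuron of the student. We leave those neurons connected and make the teacher's signal dominate them.

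**Contributions.** In Section 4 we prove, for both architectures and hidden width $d$, that

$$
\tilde C\le K\,d^{\kappa_L},\qquad \kappa_L=1-\frac1{2L-2}. \tag{2}
$$

Here $K$ is polynomial in the teacher's width, the input dimension, the input range, the inverse margin and $\log d$. In Section 5 we prove three lower bounds.

- At depth two, G&C can fail with $d^{1/2-o(1)}$ samples.
- At depth three, a teacher of size $d^{o(1)}$ can have $\tilde C\ge d^{3/4-o(1)}$.
- At every depth, a teacher without a margin can have $\tilde C\ge d^{1-o(1)}$.

**Implications.** The bounds (1) give no guarantee when the width exceeds the sample size $N$. For a small teacher, (2) permits widths up to nearly $N^2$ at depth two and $N^{4/3}$ at depth three. At every fixed depth it permits widths polynomially larger than $N$.

## 2 Preliminaries

**Networks.** Fix a depth $L\ge2$ and widths $d_0,\dots,d_L$ with $d_L=1$. Starting from $\mathbf a^0=\mathbf x$, let

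$$
\mathbf a^l=\sigma(\boldsymbol\gamma^l\odot \mathbf W^l\mathbf a^{l-1}+\mathbf b^l)\quad(l<L),\qquad f(\mathbf x)=\mathbf W^L\mathbf a^{L-1}+b^L .
$$

The classifier is $h=\operatorname{sign}f$, with $\operatorname{sign}0=1$. In a *vanilla* network $\boldsymbol\gamma^l=\mathbf 1$. In a *scaled-neuron* network $\boldsymbol\gamma^l$ is a parameter. All parameters lie in a set $\mathcal Q\ni0$ of size $Q\ge2$. Under the prior $\mathcal P$ they are independent and uniform.

**Teacher and data.** The teacher $h^\star=\operatorname{sign}f^\star$ has the same architecture, depth, activation and levels as the student. Its widths satisfy $d_l^\star\le d_l$ and $d_0^\star=d_0$. Put

$$
w=1+\max_{0\le l<L}d_l^\star,\qquad d=\max_{1\le l<L}d_l .
$$

The training set $\mathcal S$ consists of $N$ independent inputs from a distribution $\mathcal D$, labeled by $h^\star$.

**Errors and learning rule.** We write $\mathcal L_{\mathcal D}$ and $\mathcal L_{\mathcal S}$ for the population and training classification errors. G&C returns a draw from $\mathcal P(\cdot\mid\mathcal L_{\mathcal S}=0)$. G&C *with tolerance* $t$ conditions on $\mathcal L_{\mathcal S}\le t$ instead. Finally, $\tilde C=-\log\mathcal P(\mathcal L_{\mathcal D}=0)$.

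## 3 Generalization from Prior Mass

We use a standard PAC-Bayes argument. Versions appear in Buzaglo et al. (2024) and Dziugaite and Roy (2025), and Appendix A gives the short proof.

**Lemma 3.1.** *Suppose $\mathcal P(h=h^\star\text{ on }\mathcal X)\ge e^{-\hat C}$ for a set of inputs $\mathcal X$. In each case below, the output has error at most $\varepsilon$ with probability at least $1-\delta$.*

1. *$\mathcal D(\mathcal X)=1$, the rule is G&C, and $N\ge(\hat C+\log(1/\delta))/\varepsilon$.*
2. *$\mathcal D(\mathcal X)\ge1-\varepsilon/4$, the rule is G&C with tolerance $\varepsilon/2$, and $N\ge12(\hat C+\log(2/\delta))/\varepsilon$.*

## 4 Sublinear Sample Complexity for Quantized Nets

**Definition 4.1 (Centered levels).** The set $\mathcal Q$ is *centered* if its elements sum to zero.

Ternary weights, symmetric integer ranges and the finite values of a floating-point format are centered.

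**Definition 4.2 (Regular activation).** Let $\sigma$ be Lipschitz, with $\sigma(0)=0$, and not identically zero on $\mathcal Q$. It is *regular* if, for some $\alpha\in\{0,1\}$ and $a_+\ne a_-$,

$$
\sigma(t)=a_\pm t^\alpha+O(|t|^{\alpha-1})\qquad\text{as }t\to\pm\infty .
$$

ReLU, leaky ReLU, GELU, SiLU and ELU have $\alpha=1$. Tanh, hard tanh and softsign have $\alpha=0$.

For a range $X\ge1$ and a margin $\mu\in(0,1]$, define

$$
\mathcal X(X,\mu)=\{\mathbf x:\ \|\mathbf x\|_\infty\le X,\ f^\star(\mathbf x)\notin(-\mu,0)\},\qquad \Gamma=\frac{wX\log(3d)}{\mu}.
$$

The margin concerns only the teacher's output. No condition is placed on its hidden neurons.

### 4.1 Main Results

**Theorem 4.3 (Main result).** *For every $L\ge2$, centered $\mathcal Q$ and regular $\sigma$, there is a constant $c$ such that the following holds with $K=\Gamma^c$. Suppose the student's hidden widths are all equal, or are all at least $K$. Then, for both architectures and every teacher,*

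$$
\mathcal P\big(h=h^\star\text{ on }\mathcal X(X,\mu)\big)\ \ge\ \exp\big(-K d^{\kappa_L}\big).
$$

*Hence $\tilde C\le Kd^{\kappa_L}$ for every distribution on $\mathcal X(X,\mu)$. For such distributions, G&C has error at most $\varepsilon$ with probability at least $1-\delta$ once*

$$
N\ge\frac{Kd^{\kappa_L}+\log(1/\delta)}{\varepsilon}.
$$

**Corollary 4.4.** *Under the assumptions of Theorem 4.3:*

1. *(Quantized inputs.) Let $\sigma$ be ReLU and $\mathcal Q\subset\mathbb Z$. Every teacher and every distribution on integer inputs in $[-X,X]^{d_0}$ satisfy $\tilde C\le(wX\log(3d))^c\,d^{\kappa_L}$.*
2. *(Arbitrary inputs.) For every fixed teacher, distribution, $\varepsilon$ and $\delta$, G&C with tolerance $\varepsilon/2$ needs only $O(d^{\kappa_L}\log^c d)$ samples.*

*Proof.* In the first case $f^\star$ is integer-valued, so we may take $\mu=1$. In the second, $\mathcal X(X,\mu)$ increases to $\mathbb R^{d_0}$ as $X\to\infty$ and $\mu\to0$. So Lemma 3.1(2) applies with $X$ and $\mu$ independent of the student. ∎

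**Proof idea.** Ignore factors polynomial in $\Gamma$, and represent each teacher neuron of layer $l$ by $k_l$ student neurons. First-layer copies cost $k_1$ nats.

In later layers, random weights produce noise of relative size $\sqrt d$. To overcome it, we shift the mean of each weight between consecutive groups of copies by $\sqrt d/k_{l-1}$. A small shift costs its square in relative entropy, so layer $l$ costs

$$
k_lk_{l-1}\big(\sqrt d/k_{l-1}\big)^2=d\,k_l/k_{l-1}.
$$

Bounded weights require $k_{L-1}\ge\sqrt d$. Equalizing the costs gives $k_l=d^{1-l/(2L-2)}$ and total cost $d^{\kappa_L}$.

Beyond the first layer the preactivations are large, so only the asymptotes of $\sigma$ are available. We therefore first rewrite the teacher in terms of these asymptotes. Appendix B contains the full proof.

### 4.2 Discussion: Comparing the Bounds

| Depth | Width factor in (1) | Width factor in (2) | Lower bound on $\tilde C$ |
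|---|---|---|---|
| $2$ | $d$ | $d^{1/2}$ | $d^{1/2-o(1)}$ |
| $3$ | $d$ | $d^{3/4}$ | $d^{3/4-o(1)}$ |
| $L\ge4$ | $d$ | $d^{1-1/(2L-2)}$ | optimality open |

**Range of improvement.** Bound (2) improves on (1) once $d>K^{2L-2}$, a threshold polynomial in $\Gamma$. Our constant $c$ is large and grows with depth. For moderate widths, (1) remains the better bound.

**Centering.** This assumption cannot be dropped. Take ReLU, $L=2$ and $\mathcal Q=\{-2,-1,0,1\}$. Then $f(\mathbf 0)$ is a bias plus $d$ independent bounded terms with the same negative mean. By Hoeffding's inequality, even the label $+1$ on the single input $\mathbf 0$ has $\tilde C=\Omega(d)$.

## 5 Lower Bounds for Quantized Nets

**Theorem 5.1 (Optimality).** *Consider vanilla ReLU networks with $\mathcal Q=\{-1,0,1\}$ and all hidden widths equal to $d$. Fix $\eta>0$. For all large $d$, each statement below holds for some distribution and some teacher with $w\le d^\eta$.*

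1. *For $L=2$, with inputs in $\{\pm1\}^{d_0}$, we have $\tilde C\ge d^{1/2-\eta}$. Moreover, if $N\le d^{1/2-\eta}$, then G&C has error at least $d^{-\eta}$ with probability $1-o(1)$.*
2. *For $L=3$, with inputs in $\{\pm1\}^{d_0}$, we have $\tilde C\ge d^{3/4-\eta}$.*
3. *For each fixed $L\ge2$, with inputs in $[-1,1]^{d_0}$, we have $\tilde C\ge d^{1-\eta}$.*

In the first two parts $X=\mu=1$. Since $\eta$ is arbitrary, no choice of $c$ allows a smaller $\kappa_2$ or $\kappa_3$ in Theorem 4.3. The third part shows that the margin cannot be omitted.

**Proof idea.** If $h=h^\star$ almost surely, then $\mathbb E[h^\star f]=\mathbb E|f|$. So either the student's output is unusually small, or its correlation with the teacher is unusually large. We show that a small output costs $d^{1-o(1)}$ nats at every depth.

For the correlation we use parity at depth two and the generalized inner product at depth three. Random first layers represent low-degree polynomials cheaply. The depth-three argument therefore bounds a neuron's correlation uniformly over all low-degree changes to its preactivation. Appendix C contains the full proof.

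## 6 Related Work

**Random interpolators.** The model and the bound we improve are due to Buzaglo et al. (2024). Harel et al. (2024) treat label noise, and Dziugaite and Roy (2025) treat Gibbs posteriors. Madhow and Wang (2026) extend the approach to deep ReLU networks with continuous weights, with bounds that remain linear in the student's width. All of these works embed a small network and neutralize the remaining neurons.

**Copies of teacher neurons.** Vaintrob and Hänni (2026) clone teacher neurons under a Gaussian mean-field prior, at a prior cost proportional to the width. They obtain width-independent learnability for a different learner, whose inverse temperature grows with the width.

Rubin, Davidovich and Ringel (2025) use heuristic scaling arguments to compare patterns of specialized neurons under Gaussian priors. For a two-layer network they predict that the number of such neurons grows as the square root of the width, which anticipates our depth-two mechanism. They also bound sample complexity from below through prior large deviations, as we do in Theorem 5.1(1).

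**Communication complexity.** The generalized inner product and its discrepancy bound are due to Babai, Nisan and Szegedy (1992). Their use against functions of low-degree polynomials goes back to Håstad and Goldmann (1991).

## 7 Discussion

**Summary.** At fixed depth, a uniform quantized prior learns a narrow teacher with a margin from a number of samples sublinear in the student's width and polynomial in the input dimension. The worst-case width exponent of $\tilde C$ is exactly $1/2$ at depth two and $3/4$ at depth three.

**Open questions.** We do not know whether $\kappa_L$ is optimal for $L\ge4$. Parts 2 and 3 of Theorem 5.1 concern $\tilde C$, the quantity bounded in (1) and (2). They do not rule out a smaller sample bound obtained by another argument.

## Appendix A. Proof of the Generalization Bound (Section 3)

In case 1, the hypotheses accepted by G&C almost surely have prior mass at least $e^{-\hat C}$. A fixed hypothesis of error above $\varepsilon$ is accepted with probability at most $e^{-\varepsilon N}$. By Fubini's theorem, the failure probability is at most $e^{\hat C-\varepsilon N}\le\delta$.

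In case 2, a Chernoff bound shows that at most $\varepsilon N/2$ samples lie outside $\mathcal X$, except with probability $e^{-\varepsilon N/12}$. The accepted mass is then again at least $e^{-\hat C}$. A fixed hypothesis of error above $\varepsilon$ is accepted with probability at most $e^{-\varepsilon N/8}$. The failure probability is therefore at most $e^{-\varepsilon N/12}+e^{\hat C-\varepsilon N/8}\le\delta$. ∎

## Appendix B. Proof of the Upper Bound (Section 4)

Constants in this appendix depend only on $L,\mathcal Q,\sigma$. Write $\mathcal X=\mathcal X(X,\mu)$ and $q=\max(1,\max_{t\in\mathcal Q}|t|)$. Let $v>0$ be the variance of a uniform element of $\mathcal Q$.

### B.1 Changing the prior

**Lemma B.1.** *For $|m|\le v/q$, the formula $\nu_m(t)=(1+mt/v)/Q$ defines a distribution on $\mathcal Q$ with mean $m$. Its relative entropy to the uniform distribution is at most $m^2/v$. Also, if a distribution $\nu$ on parameters has $\nu(E)\ge1/2$, then*

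$$
-\log\mathcal P(E)\le2\,\mathrm{KL}(\nu\|\mathcal P)+2\log2 .
$$

*Proof.* Centering gives the total mass and the mean. Relative entropy is at most the $\chi^2$-divergence, which equals $m^2/v$. Data processing gives $\mathrm{KL}(\nu\|\mathcal P)\ge-\nu(E)\log\mathcal P(E)-\log2$. ∎

### B.2 Rewriting the teacher

For $M\ge2$ and $u\in\mathbb R$, let

$$
I_M(u)=\operatorname{conv}\{s^{-\alpha}\sigma(s(u+e)):\ s\ge M,\ |e|\le1/M\}.
$$

This interval contains the normalized average of any group of amplified, slightly perturbed copies of a neuron with preactivation $u$.

**Definition B.2 (Blueprint).** An *$M$-blueprint* has $L$ layers of at most $M$ units, with a single unit in the last layer. Its first layer consists of $\mathcal Q$-quantized neurons, with outputs $\mathbf z^1(\mathbf x)$. Layer $l\ge2$ has a real matrix $\mathbf V^l$ with entries in $[-M,M]$.

A *run* on $\mathbf x$ is any sequence with $\mathbf u^l=\mathbf V^l\mathbf z^{l-1}$ for $2\le l\le L$ and $z_i^l\in I_M(u_i^l)$ for $2\le l<L$. We require that every run on every $\mathbf x\in\mathcal X$ satisfy

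$$
\|\mathbf u^l\|_\infty\le M\quad(2\le l\le L),\qquad h^\star(\mathbf x)\,u^L\ge2/M .
$$

A blueprint remains one when $M$ is increased.

**Lemma B.3.** *Let $R\ge2$, and let $\psi$ be $\sigma$ or the constant $1$. For some $M=R^{O(1)}$ there are at most $M$ triples $(c_j,\beta_j,\tau_j)\in[-M,M]^3$ such that*

$$
\Big|\sum_jc_jz_j-\psi(u)\Big|\le1/R\qquad\text{whenever }|u|\le R\text{ and }z_j\in I_M(\beta_ju+\tau_j).
$$

*Proof.* Put $\phi(t)=a_+t^\alpha$ for $t\ge0$ and $\phi(t)=a_-t^\alpha$ for $t<0$. Let $z\in I_M(t)$. If $\alpha=1$, regularity gives $|z-\phi(t)|=O(1/M)$. If $\alpha=0$, then $z=O(1)$, and $|z-\phi(t)|=O(1/(M|t|))$ for $|t|\ge2/M$.

Choose $\tau\in\{\pm1\}$ with $\phi(\tau)\ne0$. The triple $(1/\phi(\tau),0,\tau)$ handles $\psi=1$. For $\psi=\sigma$, take an equally spaced grid $(t_j)$ on $[-R,R]$ whose mesh $\rho$ is a small constant multiple of $1/R$.

Suppose $\alpha=1$. The piecewise linear interpolant of $\sigma$ has error $O(\rho)$. It is a combination of $1$, $u$ and the functions $(u-t_j)_+$. On $[-R,R]$ we have

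$$
u=\frac{\phi(\tau(u+2R))}{\phi(\tau)}-2R,\qquad (u-t_j)_+=\frac{\phi(u-t_j)-a_-(u-t_j)}{a_+-a_-}.
$$

So the interpolant is a combination of $R^{O(1)}$ functions $\phi(\beta_ju+\tau_j)$, with coefficients of size $R^{O(1)}$. Replacing these functions by the $z_j$ adds error $R^{O(1)}/M$.

Suppose $\alpha=0$. The staircase approximation of $\sigma$ has error $O(\rho)$. It is a constant plus a combination of the functions $\phi(u-t_j)$ with coefficients $O(\rho)$. At most two terms have $|u-t_j|<\rho$, and replacing them by $z_j$ adds error $O(\rho)$. Replacing the other terms adds error $R^{O(1)}/M$.

In both cases a sufficiently large $M=R^{O(1)}$ works. ∎

**Lemma B.4.** *The teacher has an $M$-blueprint with $M=\Gamma^{O(1)}$.*

*Proof.* Choose $R_{L-1}=\Gamma^{O(1)}$ larger than $8q^2w/\mu$ and than the magnitudes of all teacher preactivations on $\mathcal X$. For $l=L-1,\dots,2$, let $M_l\ge R_l$ be given by Lemma B.3 with $R=R_l$, and put $R_{l-1}=4q^2wM_l^2$. All these numbers are $\Gamma^{O(1)}$. We will take $M\ge2M_l$ for every $l$.

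We build the layers in order and maintain the following invariant. Each teacher activation of layer $l$, and the constant $1$, has an associated linear form in $\mathbf z^l$. The form has coefficients of size $\Gamma^{O(1)}$ and approximates its target within $1/R_l$ in every run.

For $l=1$, copy the teacher's first layer. Add a neuron with zero weights and a bias $b\in\mathcal Q$ such that $\sigma(b)\ne0$. The invariant holds with no error.

For $2\le l<L$, apply Lemma B.3 to each teacher neuron of layer $l$ and to the constant. This asks for units with preactivations $\beta_ju+\tau_j$, where $u$ is a teacher preactivation. Each is a linear combination of $1$ and the teacher activations of layer $l-1$. Substitute the associated linear forms to obtain the rows of $\mathbf V^l$.

The substitution changes each preactivation by at most $2q^2wM_l/R_{l-1}=1/(2M_l)$. Hence, in every run, the unit's output lies in $I_{M_l}(\beta_ju+\tau_j)$. Lemma B.3 now gives the invariant for layer $l$.

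Finally, make the same substitution in $f^\star+\mu/2$. The error is at most $2q^2w/R_{L-1}\le\mu/4$. Since $h^\star\cdot(f^\star+\mu/2)\ge\mu/2$ on $\mathcal X$, every run has $h^\star u^L\ge\mu/4$. All widths, entries and preactivations are bounded by $\Gamma^{O(1)}$, so a sufficiently large $M=\Gamma^{O(1)}$ works. ∎

### B.3 Embedding the blueprint

**Lemma B.5.** *Suppose an $M$-blueprint exists, where $M$ exceeds $\Gamma$ and a sufficiently large constant. If all hidden widths are at least $M^{22}$, then*

$$
-\log\mathcal P(h=h^\star\text{ on }\mathcal X)\le M^{32}d^{\kappa_L}.
$$

*Proof.* **Groups.** For $1\le l<L$ put

$$
t_l=d^{1-l/(2L-2)},\qquad k_l=\big\lfloor\min(d_l/M,\ M^{10}t_l)\big\rfloor,
$$

and let $k_L=1$. Assign disjoint groups of $k_l$ student neurons to the blueprint units of layer $l$. Since $t_l\ge\sqrt d$ and $d_l\ge M^{22}$, we have $k_l\ge M^9\sqrt{d_l}$ for $l<L$. For $2\le l<L$,

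$$
\frac{k_ld_{l-1}}{k_{l-1}}\le2M^{10}t_l\max\Big(M,\frac d{M^{10}t_{l-1}}\Big)\le2M^{11}d^{\kappa_L}. \tag{3}
$$

The last bound also holds for $l=L$, where the left side is at most $\sqrt d$.

**A product distribution $\nu$.** In layer 1, fix each grouped neuron to equal its blueprint unit. In the later hidden layers of a scaled-neuron network, fix the scale of each grouped neuron to one nonzero level $\gamma\in\mathcal Q$. In vanilla layers and in the output layer, read $\gamma=1$.

For $l\ge2$, draw each weight from group $i'$ of layer $l-1$ to group $i$ of layer $l$ from $\nu_m$, where

$$
m=\frac{V^l_{ii'}M^6\sqrt{d_{l-1}}}{\gamma\,k_{l-1}}.
$$

This is allowed because $|m|\le M^8\sqrt{d_{l-1}}/k_{l-1}\le1/M\le v/q$. All other parameters remain uniform.

The first layer contributes at most $M^3k_1\le M^{13}d^{\kappa_L}$ to the relative entropy. By Lemma B.1, layer $l\ge2$ contributes at most

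$$
M^2k_lk_{l-1}\frac{M^{16}d_{l-1}}{v\,k_{l-1}^2}+Mk_l\log Q\le M^{19}\frac{k_ld_{l-1}}{k_{l-1}}.
$$

With (3), this gives $\mathrm{KL}(\nu\|\mathcal P)\le M^{31}d^{\kappa_L}$.

**A finite set of inputs.** Every student output $f$ is $w(Cd)^L$-Lipschitz in $\ell_\infty$, for a constant $C$. Partition $[-X,X]^{d_0}$ into cubes of side at most $1/(w(Cd)^L)$. In each cube, choose one point of $\mathcal X$ for each label that occurs there. The resulting set $\mathcal X_0$ has $\log|\mathcal X_0|\le M^3$. If $h^\star f\ge2$ on $\mathcal X_0$, then $h=h^\star$ on $\mathcal X$.

Fix $\mathbf x\in\mathcal X_0$ and a neuron in a layer $l\ge2$, with incoming weights $W_j$. Conditionally on the earlier layers, Hoeffding's inequality gives

$$
\Big|\sum_j(W_j-\mathbb E_\nu W_j)\,a_j^{l-1}(\mathbf x)\Big|\le qM^2\|\mathbf a^{l-1}(\mathbf x)\|_2 \tag{4}
$$

except with probability $2e^{-M^4/2}$. There are at most $Ld\,e^{M^3}$ pairs of a neuron and a point. So (4) holds for all of them with $\nu$-probability at least $1/2$.

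**The student performs a run.** Assume (4) and fix $\mathbf x\in\mathcal X_0$. Put

$$
s_1=1,\qquad s_l=M^6\sqrt{d_{l-1}}\,s_{l-1}^\alpha .
$$

Let $z_i^l$ be the average activation in group $i$ of layer $l$, divided by $s_l^\alpha$. We show by induction that these values form a run and that $\|\mathbf a^l\|_\infty\le M^2s_l^\alpha$. Both claims hold for $l=1$.

In layer $l\ge2$, the weight means contribute exactly $s_lu_i^l$ to the preactivation of a neuron in group $i$. They contribute zero for an ungrouped neuron. By (4), the weight fluctuations and the bias contribute at most

$$
q^2M^4\sqrt{d_{l-1}}\,s_{l-1}^\alpha+q\le s_l/M .
$$

For $l<L$ this gives $z_i^l\in I_M(u_i^l)$. Also, all preactivations have magnitude at most $(M+1)s_l$. Since $|\sigma(t)|=O(|t|^\alpha)$, the bound on $\mathbf a^l$ follows.

For $l=L$ we obtain $h^\star f\ge s_L(2/M-1/M)\ge2$. Thus $\nu(h=h^\star\text{ on }\mathcal X)\ge1/2$, and Lemma B.1 completes the proof. ∎

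**Proof of Theorem 4.3.** Take $M$ to be a sufficiently large fixed power of $\Gamma$, and put $K=M^{32}$. If all hidden widths are at least $M^{22}$, apply Lemmas B.4 and B.5. Otherwise they all equal some $d<M^{22}$. In that case both bounds in (1) are at most $K$, and the construction proving (1) reproduces the teacher on every input. The sample bound follows from Lemma 3.1. ∎

## Appendix C. Proofs of the Lower Bounds (Section 5)

### C.1 Setting and tools

Fix a large integer $r$, and let $d\to\infty$ with

$$
n=\lceil d^{8/r}\rceil,\qquad H=2rn+1 .
$$

The input consists of a uniform $x\in\{\pm1\}^{rn}$, divided into $r$ blocks of length $n$, followed by $rn$ coordinates equal to $1$. A first-layer neuron is thus $g(x)=\sigma(\mathbf w\cdot x+b)$, where $b$ is a sum of $rn+1$ independent ternary variables. It satisfies $0\le g\le H$. Norms and inner products of functions refer to uniform $x$.

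Constants $c,C>0$ may depend on $r$ and $L$. We write $A\gtrsim A'$ if $A\ge A'H^{-O(1)}$ for large $d$, with an exponent **independent of $r$**. Taking $r$ large makes all such losses smaller than $d^{\eta/2}$. *Negligible* means $d^{-\omega(1)}$.

Besides the inequalities of Hoeffding and Chernoff and the local central limit theorem, we use four standard facts.

- **(F1)** A uniform ternary $d\times d$ matrix has operator norm $O(\sqrt d)$, except with probability $e^{-d}$ (Vershynin, 2018, Theorem 4.4.5).
- **(F2)** If $\mathbf v$ has independent coordinates in $[-1,1]$ and $\mathcal K$ is convex, then $\mathbb P(\mathbf v\in\mathcal K)\,\mathbb P(\operatorname{dist}(\mathbf v,\mathcal K)\ge t)\le e^{-t^2/16}$ (Talagrand, 1995).
- **(F3)** Let $\Phi$ be a function of independent variables, and let $\Phi_a$ be its infimum over the $a$-th variable. If always $\sum_a(\Phi-\Phi_a)^2\le s^2$, then $\mathbb P(\Phi>\mathbb E\Phi+t)\le e^{-t^2/(2s^2)}$ (Boucheron et al., 2013, Theorem 6.7).
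- **(F4)** Let $x^0,x^1$ be independent and uniform. For $\omega\in\{0,1\}^r$, let $x^\omega$ take block $j$ from $x^{\omega_j}$. Suppose $|\varphi_j|\le1$ and $\varphi_j$ does not depend on block $j$. Then
$$
\Big|\mathbb E\Big[F\prod_{j=1}^r\varphi_j\Big]\Big|^{2^r}\le\mathbb E\prod_\omega\mathcal C^{|\omega|}F(x^\omega),
$$
where $\mathcal C$ is complex conjugation. This box-norm inequality follows from $r$ applications of Cauchy–Schwarz, as in Babai et al. (1992).

Let $\Pi$ be the orthogonal projection onto Walsh degrees at least $r$. Put

$$
Dg=\mathbb E_{x_1,\dots,x_r}[x_1\cdots x_r\,g],
$$

where the average is over the first $r$ bits. The operator $D$ is a contraction, and $D=D\Pi$.

**Lemma C.1 (First layer).**

1. *Distinct Walsh coefficients of $g$ satisfy $\mathbb E\,\hat g(S)\hat g(S')=0$. For $|S|\ge r$, we have $\lambda_S:=\mathbb E\,\hat g(S)^2\le d^{-6}$.*
2. *$\mathbb E\|Dg\|_2^2\ge2/H$.*
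3. *For each integer $B\ge1$, except with probability $e^{-B}$, there is a set $\mathcal B$ of at most $B$ first-layer neurons such that the Gram matrix of $(\Pi g_a)_{a\notin\mathcal B}$ has norm at most $2H^2$.*

*Proof.* (1) Negating a weight indexed by $S\triangle S'$ proves the first claim. Permutation symmetry gives $\lambda_S\le H^2/\binom{rn}{|S|}$. For $r\le|S|\le rn/2$, the binomial coefficient is at least $n^r\ge d^8$. For larger $S$ we use $\lambda_S\le H^2(2/3)^{|S|}$, which holds because $\hat g(S)=0$ unless all weights in $S$ are nonzero.

(2) Fix $x$. With probability at least $c/\sqrt H$, the first $r$ weights equal $1$ and $b+\sum_{i>r}w_ix_i=1-r$. On this event $Dg(x)=2^{-r}$.

(3) Put $a$ in $\mathcal B$ if $|\langle\Pi g_a,\Pi g_{a'}\rangle|>H^2/d$ for some $a'<a$. By part 1 and Markov's inequality, this has probability at most $d^{-3}$ given the earlier neurons. Hence $\mathbb P(|\mathcal B|\ge B)\le d^Bd^{-3B}\le e^{-B}$. The remaining Gram matrix has absolute row sums at most $2H^2$. ∎

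### C.2 The output is rarely small

**Lemma C.2.** *There are $T\gtrsim d^{(L-1)/2}$ and $A\gtrsim d$ such that $\mathcal P(\|f\|_1\le T)\le e^{-A}$. For $L=2$, the same holds with $Df$ in place of $f$.*

*Proof.* For a hidden layer $l$ with neurons $g_1,\dots,g_d$, define $G\mathbf t=\sum_jt_jg_j$. Call the layer *rich* if both of the following hold:

- $\max_x\sum_jg_j(x)^2\le U^2$, where $U=C^lHd^{l/2}$;
- $G$ has $k\gtrsim d$ singular values of size at least $\tau\gtrsim d^{(l-1)/2}$.

By (F1), the first condition holds in all layers except with probability $Le^{-d}$.

**Step 1: a criterion for richness.** Condition on the earlier layers. Suppose there are $p\gtrsim1$, $m\gtrsim d$ and $\tau\gtrsim d^{(l-1)/2}$ such that a random neuron $g$ of layer $l$ satisfies

$$
\mathbb P(\operatorname{dist}(g,V)\ge2\tau)\ge p\quad\text{for every subspace }V\text{ with }\dim V\le m. \tag{5}
$$

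We may assume $m\le pd/2$. Scan the neurons, keeping each one at distance at least $2\tau$ from the span of those already kept. Except with probability $e^{-pd/8}$, we collect $m$ neurons.

The singular values of the collected neurons have product at least $(2\tau)^m$. So the top $m$ singular values of $G$ sum to at least $2\tau m$. Their squares sum to at most $U^2$. If $k$ of them are at least $\tau$, then $2\tau m\le\tau m+\sqrt k\,U$. Hence $k\ge(\tau m/U)^2\gtrsim d$, and the layer is rich.

In the first layer, Lemma C.1 gives $\mathbb E\operatorname{dist}(Dg,V)^2\ge2/H-d^{-5}\ge1/H$ whenever $\dim V\le d$. The distance is at most $H$, so (5) holds for $Dg$ with $2\tau=(2H)^{-1/2}$ and $p=1/(2H^3)$. It also holds for $g$, because $\operatorname{dist}(g,V)\ge\operatorname{dist}(Dg,DV)$.

**Step 2: passing to the next layer.** Suppose layer $l$ is rich, and let $F=G\mathbf v+b$ be a random preactivation of the next layer. Fix $V$ with $\dim V\le k/2-1$.

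In the span of the top $k$ left singular vectors of $G$, let $\Psi$ be the subspace orthogonal to $V$ and to the constants. Then $\dim\Psi\ge k/2$. Let $\Lambda$ be the orthogonal projection onto $G^*\Psi$, and define $\psi_{\mathbf v}\in\Psi$ by $G^*\psi_{\mathbf v}=\Lambda\mathbf v$. Then $\|\psi_{\mathbf v}\|_2\le\|\Lambda\mathbf v\|/\tau$, and $\psi_{\mathbf v}=GJ\mathbf v$ for a fixed matrix $J$ of norm at most $\tau^{-2}$.

With probability $1-o(1)$,

$$
\|\Lambda\mathbf v\|^2\ge k/6,\qquad \|\psi_{\mathbf v}\|_\infty\le HU/\tau^2. \tag{6}
$$

The first bound follows from Chebyshev's inequality: the mean is $\frac23\dim\Psi$ and the variance is at most $\dim\Psi$. The second follows from Hoeffding's inequality and a union bound over $x$.

Under (6),

$$
\operatorname{dist}(F,V)\ge\frac{\langle F,\psi_{\mathbf v}\rangle}{\|\psi_{\mathbf v}\|_2}\ge\tau\sqrt{k/6}.
$$

Now $F=\sigma(F)-\sigma(-F)$, and the two terms have the same law. So $\operatorname{dist}(\sigma(F),V)\ge\frac12\tau\sqrt{k/6}$ with probability at least $1/3$. This is (5) for layer $l+1$. By induction, all hidden layers are rich except with probability $e^{-A}$, for some $A\gtrsim d$.

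**Step 3: the output.** Use Step 2 with $l=L-1$ and $V=\{0\}$. Put

$$
T=\frac{k\tau^2}{12HU}\gtrsim d^{(L-1)/2},\qquad \mathcal K=\Big\{\mathbf t:\ \min_{b\in\mathbb R}\|G\mathbf t+b\|_1\le T\Big\}.
$$

The set $\mathcal K$ is convex. If $\mathbf v$ satisfies (6) and $\mathbf t\in\mathcal K$, then

$$
\langle\Lambda\mathbf v,\mathbf t\rangle=\langle\psi_{\mathbf v},G\mathbf t+b\rangle\le k/12\le\|\Lambda\mathbf v\|^2/2 .
$$

It follows that $\|\mathbf v-\mathbf t\|\ge\|\Lambda\mathbf v\|/2\ge\sqrt{k/24}$. By (F2), $\mathbb P(\mathbf v\in\mathcal K)\le2e^{-k/384}$.

For $L=2$, Steps 1 and 3 apply unchanged to the functions $Dg_j$. ∎

**Proof of Theorem 5.1(3).** Add an independent coordinate $x_0$, uniform on $[-1,1]$. A teacher of hidden width two computes $f^\star=\sigma(x_0)-\sigma(-x_0)=x_0$ at any depth. By continuity, a student with zero error has $f(0,x)=0$ for every $x$. Lemma C.2, applied to $f(0,\cdot)$, gives $\tilde C\gtrsim d$. ∎

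### C.3 Depth two

**The teacher.** Any $\pm1$-valued function on an interval of integers $t$ equals a constant $\pm1$ plus $\sum_kc_k\sigma(t-k)$, with integers $|c_k|\le4$. Repeating neurons makes these coefficients ternary, and the constant inputs supply the thresholds $k$. Taking $t=\sum_ix_i$ gives a teacher of width $O(H)$ for the parity $y=\prod_ix_i$.

**Accurate students have small prior mass.** Put $F=Df$ and $y'=\prod_{i>r}x_i$. Then $y'F$ is the average of $yf$ over the first $r$ bits. So $\mathbb P_x(y'F<0)\le2^r\mathcal L_{\mathcal D}(h)$, and Cauchy–Schwarz gives

$$
\|F\|_1-\langle y,f\rangle=2\,\mathbb E\max(-y'F,0)\le2\|F\|_2\sqrt{2^r\mathcal L_{\mathcal D}(h)}. \tag{7}
$$

Each of the following fails with probability at most $e^{-A}$, for some $A\gtrsim\sqrt d$.

- $\|F\|_1>T\gtrsim\sqrt d$, by Lemma C.2.
- $\|F\|_2\le3H\sqrt d$, by Lemma C.1(3) with $B=\lfloor\sqrt d\rfloor$.
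- $|\langle y,f\rangle|\le T/2$. Only neurons whose $rn$ weights on $x$ are all nonzero contribute, each by at most $H$. The probability of at least $j$ such neurons is at most $(d(2/3)^{rn})^j\le e^{-j}$.

By (7), there are $\varepsilon_0\gtrsim1$ and $A\gtrsim\sqrt d$ such that

$$
\mathcal P(\mathcal L_{\mathcal D}<\varepsilon_0)\le e^{-A}. \tag{8}
$$

In particular, $\tilde C\gtrsim\sqrt d$.

**Interpolators have larger prior mass.** Let $1\le N\le\sqrt d/H^5$. Let $\mathbf G$ be the $N\times d$ matrix of first-layer activations on $\mathcal S$. By Lemma C.1(1), the expectation of $\mathbf G\mathbf G^\top/d$ over the weights dominates the kernel matrix of

$$
(x,x')\mapsto\sum_{|S|\ge r}\lambda_S\prod_{i\in S}x_ix_i' .
$$

The diagonal entries of this matrix are at least $2/H$. Its off-diagonal entries have mean square $\sum_{|S|\ge r}\lambda_S^2\le H^2d^{-6}$. So its least eigenvalue is at least $3/(2H)$ with probability $1-o(1)$ over $\mathcal S$. Fix such a sample.

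The squared Frobenius distance of $\mathbf G\mathbf G^\top/d$ from its expectation has mean at most $N^2H^4/d\le H^{-6}$. Hence, with probability at least $1/2$, the least eigenvalue of $\mathbf G\mathbf G^\top$ is at least $d/H$. For the label vector $\mathbf y$, put

$$
\mathbf m=H^2\sqrt d\;\mathbf G^\top(\mathbf G\mathbf G^\top)^{-1}\mathbf y .
$$

Then $\|\mathbf m\|_2^2\le H^5N$ and $\|\mathbf m\|_\infty\le H^4N/\sqrt d\le1/H$.

Draw the $a$-th output weight from $\nu_{m_a}$. The outputs on $\mathcal S$ now have means $H^2\sqrt d\,\mathbf y$. By Hoeffding's inequality, all signs are correct with probability at least $1-Ne^{-H^2/4}\ge1/2$. Lemma B.1, with $v=2/3$, gives

$$
\mathcal P(\mathcal L_{\mathcal S}=0)\ge\tfrac18e^{-3H^5N}.
$$

Together with (8), this bounds the posterior probability of error below $\varepsilon_0$ by $8e^{3H^5N-A}$. For large $r$ and $N\le d^{1/2-\eta}$, that is $o(1)$. This proves Theorem 5.1(1). ∎

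### C.4 Depth three

**The teacher.** Let $x_{ji}$ be bit $i$ of block $j$, and put $z_{ji}=(1+x_{ji})/2$. The target is the generalized inner product

$$
y(x)=(-1)^{\sum_{i=1}^n\prod_{j=1}^rz_{ji}} .
$$

The teacher's first layer computes the products $\prod_jz_{ji}=\sigma(\sum_jx_{ji}-r+1)$, together with $n$ constant neurons. The next two layers compute the parity of the sum of the products, as in Section C.3. All widths are $O(H)$.

**A discrepancy bound.** In the notation of (F4), put

$$
Y=\prod_\omega y(x^\omega),\qquad \Delta g=\sum_\omega(-1)^{|\omega|}g(x^\omega).
$$

Expanding modulo two shows that $Y$ is the generalized inner product of $z^0\oplus z^1$. Hence $\mathbb EY=(1-2^{1-r})^n$. By (F4), $y$ and each of its translates have correlation at most $e^{-cn}$ with the indicator of any product of $r$ sets, one for each block.

A first-layer neuron $g_a$ is determined by its $r$ weighted block sums. So it is constant on each part of a partition into at most $(2n+1)^r$ such product sets. Thus $\langle y,g_a\rangle$ and $\mathbb Ey$ are negligible. For fixed $x^1$, the same partition makes $\Delta g_a$ constant as a function of $x^0$. Therefore, for any neurons $a_1,\dots,a_k$ and any functions $|\psi_i|\le1$,

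$$
\Big|\mathbb E\Big[Y\prod_{i=1}^k\psi_i(\Delta g_{a_i})\Big]\Big|\le(2n+1)^{rk}e^{-cn}. \tag{9}
$$

**Lemma C.3 (One second-layer neuron).** *Except with probability $e^{-A}$ over the first layer, where $A\gtrsim d^{3/4}$, the following holds. Let $u=\sum_aW_ag_a+b$ be a random second-layer preactivation, and put $Z=|\langle y,\sigma(u)\rangle|$. Then*

$$
\mathbb E\,e^{\lambda Z}\le1+1/d,\qquad\text{where }\lambda=d^{-1/4}H^{-2}.
$$

*Proof.* **Step 1: the first layer.** Take $\mathcal B$ from Lemma C.1(3) with $B=\lfloor d^{3/4}/H\rfloor$. Call $(x^0,x^1)$ *balanced* if the two points differ in between $n/3$ and $2n/3$ positions of each block. Unbalanced pairs have probability at most $e^{-cn}$.

For a balanced pair and a random first-layer neuron,

$$
g(x^\omega)=\sigma\Big(t+\sum_j(-1)^{\omega_j}\xi_j\Big),
$$

where $t,\xi_1,\dots,\xi_r$ are independent sums of $\Theta(n)$ ternary variables. Thus $\mathbb E(\Delta g)^2\le Cn$.

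Fix an integer $1\le k\le\sqrt n$. By the local central limit theorem, with probability at least $c/\sqrt n$ all $\xi_j$ lie in $[\sqrt n,2\sqrt n]$ and $t=k-\sum_j\xi_j$. On this event only $\omega=0$ is active, so $\Delta g=k$.

Apply Hoeffding's inequality over the $d$ neurons and a union bound over pairs. Except with probability $\exp(-dH^{-O(1)})$, every balanced pair satisfies

$$
\sum_a(\Delta g_a)^2\le Cdn,\qquad \#\{a\notin\mathcal B:\Delta g_a=k\}\ge\frac{cd}{\sqrt n}\quad(1\le k\le\sqrt n). \tag{10}
$$

Here we used $B=o(d/\sqrt n)$. Fix such a first layer.

**Step 2: truncation.** Let $u_{\mathcal B}=\sum_{a\in\mathcal B}W_ag_a$. Put $u_0=u_{\mathcal B}$ if $\|u_{\mathcal B}\|_\infty\le\sqrt d$, and $u_0=0$ otherwise. Define

$$
\tilde u=u_0+\sum_{a\notin\mathcal B}W_ag_a+b,\qquad \tilde Z=|\langle y,\sigma(\tilde u)\rangle|,\qquad Z'=\|u-\tilde u\|_\infty .
$$

Then $Z\le\tilde Z+Z'$. Hoeffding's inequality gives $\mathbb P(\|u_{\mathcal B}\|_\infty>t)\le2^He^{-t^2/(2BH^2)}$. Hence, for all $t\ge0$,

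$$
\mathbb P(Z'>t)\le\exp\Big(-\frac{\max(t,\sqrt d)}{4d^{1/4}H}\Big). \tag{11}
$$

In Steps 3 to 5, condition on $b$ and on the weights in $\mathcal B$. All estimates are uniform in these values. For $0<\theta\le\pi$, define

$$
\Phi_\theta=\sup_p\big|\mathbb E_x[y\,e^{i(\theta\tilde u+p)}]\big|\in[0,1],
$$

where $p$ ranges over the real polynomials of degree below $r$.

**Step 3: $\mathbb E\Phi_\theta$ is negligible, uniformly in $\theta$.** Every monomial of $p$ misses some block, so (F4) applies. With $\chi(t)=(1+2\cos t)/3$, it gives

$$
\mathbb E\,\Phi_\theta^{2^r}\le\mathbb E_{x^0,x^1}\Big[Ye^{i\theta\Delta u_0}\prod_{a\notin\mathcal B}\chi(\theta\Delta g_a)\Big]. \tag{12}
$$

Suppose first that $\theta^2dn\ge\log^2d$. We have $|\chi(t)|\le e^{-ct^2}$ on $[-\pi,\pi]$. On balanced pairs, (10) bounds the modulus of the product by $e^{-c\theta^2dn}$ if $\theta\le\pi/\sqrt n$. For larger $\theta$, the neurons with $\Delta g_a=1$ give the bound $e^{-cd/n^{3/2}}$. So (12) is negligible.

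Suppose now that $\theta^2dn<\log^2d$. Then $\theta\Delta g_a=o(1)$ for all neurons and all pairs. The integrand in (12) is $Ye^\zeta$, where

$$
\zeta=i\theta\Delta u_0+\sum_{a\notin\mathcal B}\log\chi(\theta\Delta g_a).
$$

This is a sum of at most $d$ terms, each a function of one $\Delta g_a$ with modulus at most $1$. On balanced pairs, (10) and $\|u_0\|_\infty\le\sqrt d$ give $|\zeta|\le C\log^2d$.

Replace $e^\zeta$ by its Taylor polynomial of degree $k=\lceil\log^3d\rceil$. The error is at most $2^{-k}$ on balanced pairs. Unbalanced pairs contribute an error of at most $4d^ke^{-cn}$. By (9), the polynomial has correlation at most $3d^k(2n+1)^{rk}e^{-cn}$ with $Y$. All three quantities are negligible, since $n$ is a power of $d$.

**Step 4: the tail of $\Phi_\theta$.** Absorb the low-degree part of $\tilde u$ and a constant phase into $p$. This gives

$$
\Phi_\theta=\sup_p\mathbb E_x[y\cos(\theta\Pi\tilde u+p)].
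$$

For fixed $p$, Taylor's theorem shows that changing one weight $W_a$ changes the expectation by at most

$$
2\theta\,\big|\langle y\sin(\theta\Pi\tilde u+p),\Pi g_a\rangle\big|+2\theta^2H^2 .
$$

By Lemma C.1(3), the squares of these bounds, summed over $a\notin\mathcal B$, total at most $s_\theta^2$, where

$$
s_\theta=4\big(\theta H+\sqrt d\,\theta^2H^2\big).
$$

Letting $p$ approach the supremum verifies the hypothesis of (F3). So for $k\ge1$,

$$
(\mathbb E\,\Phi_\theta^k)^{1/k}\le\min\big(1,\ \mathbb E\Phi_\theta+C\sqrt k\,s_\theta\big). \tag{13}
$$

**Step 5: returning to ReLU.** For an integer $t$, Fejér's identity gives

$$
\sigma(t)=\frac t2+\frac1{2\pi}\int_0^\pi\frac{1-\cos\theta t}{1-\cos\theta}\,d\theta ,
$$

and the integrand is at most $t^2$. The function $\tilde u$ is integer-valued with $\tilde u^2\le d^3$. Also, $\langle y,\tilde u\rangle$ and $\mathbb Ey$ are negligible. Therefore

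$$
\tilde Z\le d^{-6}+C\int_{d^{-10}}^\pi\Phi_\theta\,\frac{d\theta}{\theta^2}.
$$

Step 3 gives $\mathbb E\tilde Z\le2d^{-6}$. For higher moments, split the integral at $\theta_0=d^{-1/4}/H$. Minkowski's inequality and (13) give

$$
(\mathbb E\,\tilde Z^k)^{1/k}\le C\sqrt k\,\big(H\log d+\sqrt d\,H^2\theta_0+1/\theta_0\big)\le C\sqrt k\,d^{1/4}H .
$$

**Step 6: conclusion.** Combining these bounds with (11) yields

$$
\mathbb EZ\le3d^{-6},\qquad (\mathbb EZ^k)^{1/k}\le Ck\,d^{1/4}H .
$$

The second bound implies $\mathbb Ee^{2\lambda Z}\le2$ for large $d$. Since $Z\le d^2$, the first implies $\mathbb EZ^2\le3d^{-4}$. By Cauchy–Schwarz,

$$
\mathbb Ee^{\lambda Z}\le1+\lambda\,\mathbb E[Ze^{\lambda Z}]\le1+\sqrt6\,d^{-2}\le1+1/d .\qquad∎
$$

**Proof of Theorem 5.1(2).** Let $T\gtrsim d$ be given by Lemma C.2 with $L=3$. A student with zero error has $\langle y,f\rangle=\|f\|_1$. So either $\|f\|_1\le T$ or $\langle y,f\rangle>T$. Lemma C.2 bounds the probability of the first event.

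For the second, note that $|\langle y,f\rangle|\le1+\sum_{j=1}^dZ_j$, where $Z_j$ is the variable of Lemma C.3 for the $j$-th second-layer neuron. Given the first layer, the $Z_j$ are independent. For a first layer satisfying that lemma, Markov's inequality gives

$$
\mathbb P(\langle y,f\rangle>T)\le(1+1/d)^d\,e^{-\lambda(T-1)},\qquad \lambda(T-1)\gtrsim d^{3/4}.
$$

Adding the failure probabilities gives $\tilde C\gtrsim d^{3/4}$. For $r$ sufficiently large, this implies $\tilde C\ge d^{3/4-\eta}$, while $w=O(H)\le d^\eta$. ∎
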